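# When One Domain Identifies the Causal Predictor: An Exact Classification of Label Noise in Additive Latent DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant DAG searching fits an acyclic graph to a label and *learned* features, and relies on additive noise to tell the causes of the label from its effects. We determine when this asymmetry survives an unknown nonlinear encoder. Our models are smooth, with positive densities and a diffeomorphic encoder. The label is a nonconstant causal predictor plus noise, and the spurious features are generated from the label alone.

Suppose the spurious features have independent additive noises. Then a single domain identifies the causal predictor up to a constant, in every dimension and for all mechanisms, **if and only if** the label noise avoids two families: laws whose log-density is an exponential polynomial, and generalized logistic laws. Suppose instead that the mechanism of the $m$ spurious features is arbitrary. Among models with label noise outside the first family, identification then fails for at most $m$ label distributions up to exponential tilting, and this bound is sharp. A similar upper bound holds for ordinal logistic labels with at least $2d+1$ classes in dimension $d$. Finally, for bounded models with Gaussian spurious noise and a finite hypothesis class containing the truth, the sample cost is polynomial in $m$ under Laplace label noise and can be exponential under Student noise.

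## 1. Introduction

A predictor built on the causes of a label keeps its accuracy when the rest of the data-generating process changes. A predictor that uses effects of the label does not. Much of domain generalization (DG) therefore tries to separate the two kinds of features, usually by comparing several training domains [1, 16].

Huang, Wang, Zhao and Zheng [5] proposed another route. Their method, iDAG, trains an encoder together with a directed acyclic graph (DAG) over the features and the label. They argue that acyclicity and additive noise together orient the edges at the label. This argument does not itself use differences between domains. If it is right, it should work in one domain.

For observed variables, orientation by additive noise is well understood [4, 20, 23]. Learned features pose a new difficulty. The encoder may apply any invertible map before the graph is fitted, so it might manufacture additive noise in the wrong direction. It might also blend a cause with an effect and present the blend as a cause. Such freedom destroys identifiability in nonlinear ICA [6], and causal features cannot in general be recovered without domain information [10].

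We show that the argument is nevertheless right outside an explicit list of noise laws. Within the smooth, invertible models of Definition 1, with a nonconstant causal predictor, we prove the following.

- **An exact classification (Theorem 2).** With independent additive spurious noises, one domain always identifies the causal predictor precisely when the label noise is neither exponential-polynomial nor generalized logistic. Student laws and all non-Gaussian finite Gaussian mixtures qualify. No genericity, faithfulness or sparsity is assumed, and the number of spurious features may be unknown.
- **Finitely many exceptions without additivity (Theorems 3 and 4).** Fix any mechanism for $m$ spurious features. Among models whose label noise is not exponential-polynomial, at most $m$ label distributions are ambiguous, up to exponential tilting. For ordinal logistic labels with at least $2d+1$ classes, at most $m$ class priors are ambiguous.
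- **The price in samples (Theorem 5).** For bounded models with Gaussian spurious noise and a finite realizable class, conditional maximum likelihood needs polynomially many samples under Laplace label noise. Under Student noise, every learner can need exponentially many.

## 2. Related Works

**Domain Generalization.** Invariant prediction [16] and IRM [1] compare conditionals across domains. IRM can need more domains than there are spurious features, and it can fail under nonlinear mixing [17]. Logarithmic or constant numbers of domains suffice under linear mixing with Gaussian features [2, 22]. Under nonlinear mixing, iCaRL [12] assumes an exponential-family prior given the label and the domain. Ng et al. [15] identify the parent, child and spouse subspaces for more general graphs than ours, from at least $2d+1$ domains. Liu et al. [11] give a single-domain guarantee, but no latent factor in their model is an effect of the label. Conditional independence of causal and spurious features given the label is used with several domains in [3, 18]. We know of no earlier exact classification for one domain.

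**Causality.** Non-Gaussian and additive noise orient edges between observed variables [4, 20]. So do two auxiliary domains, for invertible mechanisms [13, 14]. Our closest predecessor is the work of Zhang and Hyvärinen [23]. They show that a post-nonlinear model on two observed scalars can be reversed only under Gaussian, log-gamma or generalized logistic noise. Our Lemma 4 is essentially their theorem. We prove it because we need a local version with no condition on the zeros of $(\log q)''$. Our contribution is to pass from one observed scalar to an unknown encoder in any dimension, where the exceptional set turns out to be strictly larger. Theorem 3 gives a finite count in the spirit of independence of cause and mechanism [19].

**Nonlinear ICA.** Sources that are independent given an auxiliary variable are identifiable under a joint variability condition [7, 8]. These results do not say which source is a cause. Our Lemma 2 adapts the mixed-derivative argument of [7], using a condition on one coordinate only. One of our counterexamples is a measure-preserving rearrangement of the kind used in [6].

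## 3. Notation and Preliminary

The input $X$ lies in a manifold $\mathcal X$ diffeomorphic to $\mathbb R^d$. The label $Y$ is real, except in Section 4.4. Smooth means $C^\infty$. For functions on $\mathcal X$, we write $t\simeq\tilde t$ if $t-\tilde t$ is constant.

### 3.1. Latent DAG Models

**Data-generating process.** We follow the structure $U\to Y\to S$ of [5, Eq. (1)]. The block $U$ holds the causal features and any features unrelated to the label. The block $S$ holds the spurious features.

**Definition 1.** *(Latent DAG model). A model consists of a diffeomorphism $(u,s):\mathcal X\to\mathbb R^k\times\mathbb R^m$ with $k,m\ge0$, a smooth function $g$, smooth positive densities $p,q$, and a jointly smooth positive conditional density $r$. Under its law, $(U,S,Y)=(u(X),s(X),Y)$ has density*

$$p(u)\,q(y-g(u))\,r(s\mid y).\tag{1}$$

*Its causal predictor is $t=g\circ u$. We put $T=t(X)$ and $\varepsilon=Y-T$. The model is **additive** if*

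$$r(s\mid y)=\prod_{j=1}^m w_j\big(s_j-\gamma_j(y)\big)\tag{2}$$

*for smooth functions $\gamma_j$ and smooth positive densities $w_j$.*

Edges among features can be absorbed into the encoder. Suppose each descendant of the label in a latent DAG satisfies $Z_j=\gamma_j(Y)+\kappa_j(\text{other parents})+W_j$, with smooth $\kappa_j$ and independent noises. The triangular substitution $S_j=Z_j-\kappa_j$ then gives (2). This covers linear edges between features, as fitted by iDAG.

**Why the predictor matters in DG.** Let a test domain keep the encoder, $g$ and $q$, and change $p$ and $r$ arbitrarily. The residual $Y-t(X)$ still has density $q$. If $\varepsilon$ has finite variance, then $t+\mathbb E\varepsilon$ has squared risk $\operatorname{Var}\varepsilon$ in all such domains. It is minimax, because it is the Bayes predictor when $r$ ignores $y$. The source law determines this predictor once $t$ is known up to a constant.

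### 3.2. Two Families of Noise

An *exponential polynomial* is a solution of a nontrivial homogeneous linear ODE with constant coefficients. Equivalently, it is a finite linear combination of terms $z^ne^{\lambda z}$ with $\lambda\in\mathbb C$.

**Definition 2.** *A density $q$ is **exceptional** if it belongs to one of two families:*

1. *Exponential-polynomial laws: $\log q$ is an exponential polynomial.*
2. *Generalized logistic laws: after an affine change of variable, $q(z)\propto e^{\alpha z}(1+e^z)^{-\alpha-\beta}$ with $\alpha,\beta>0$.*

*A model is **regular** if $t$ is nonconstant and $q$ is outside the first family.*

The first family contains the Gaussian and Gumbel laws and $q\propto e^{-z^4}$. Student laws are not exceptional, since their scores have complex poles and their tails are polynomial. Non-Gaussian finite Gaussian mixtures are not exceptional either. They have complex zeros by Hadamard's factorization theorem, and their tails are Gaussian.

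## 4. Main Results

Tildes mark the components of a second model. Its encoder, block sizes, mechanisms and noise laws may all differ from those of the first.

### 4.1. Causes and Effects Cannot Be Blended

**Theorem 1.** *Let a regular model have the same law as another model. Then either $\tilde t\simeq t$, or $t$ is a function of $\tilde s$ alone. Moreover, the regular models of this law have at most $m+1$ predictors up to constants. This bound is attained.*

Appendix A contains the proof. A model that fits the data can thus err in only one way, by classifying the entire causal signal as spurious. The next two theorems determine when this can happen.

### 4.2. Orienting the DAG by Additive Noise

**Theorem 2.** *For a smooth positive density $q$ on $\mathbb R$, the following are equivalent.*

1. *The density $q$ is not exceptional.*
2. *In every dimension, if a model with label noise $q$ and nonconstant predictor $t$ has the same law as an additive model, then $\tilde t\simeq t$.*

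*For every exceptional $q$, the second statement fails even for two additive models that both have label noise $q$ and nonconstant predictors.*

Appendix B contains the proof. Suppose the data come from an additive model with a nonconstant predictor and non-exceptional label noise. Then every additive model that fits one source domain exactly returns the causal predictor. The learner need not know $q$.

The theorem also measures the cost of learning the features. For two observed scalars, the only exponential-polynomial exceptions are the Gaussian and log-gamma laws [23]. With a free encoder, the whole family is exceptional. In particular, non-Gaussianity is not enough, since $q\propto e^{-z^4}$ fails.

### 4.3. Arbitrary Spurious Mechanisms

We now drop (2). Two densities are *tilt-equivalent* if $\pi_1(y)=c\,e^{\lambda y}\pi_2(y)$ almost everywhere, for some constants $c,\lambda$.

**Theorem 3.** *Fix the encoder, $g$, $q$ and $r$ of a regular model, and let $p$ vary. Write $\pi_p$ for the density of $Y$. Call $p$ ambiguous if the resulting law has a regular model with $\tilde t\not\simeq t$. Then the densities $\pi_p$ of all ambiguous $p$ lie in at most $m$ tilt-equivalence classes. For every $m$ and every $q$ outside the exponential-polynomial family, some model attains this bound.*

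Appendix C contains the proof. To see how small the exceptional set is, take a segment $(1-\lambda)p_0+\lambda p_1$ with $\pi_{p_0}\ne\pi_{p_1}$. Three distinct tilt-equivalent densities are linearly independent, so they cannot lie on one segment. Hence the segment contains at most $2m$ ambiguous points.

### 4.4. Discretized Labels

An *ordinal model* has $Y\in\{1,\dots,C\}$, with $Y=c$ when $\theta_{c-1}<T+\varepsilon\le\theta_c$. Here $\varepsilon$ is standard logistic, and the thresholds $-\infty=\theta_0<\dots<\theta_C=\infty$ are unknown. The rest of Definition 1 is unchanged. In particular, each $r(\cdot\mid c)$ is an arbitrary smooth positive density.

**Theorem 4.** *Let $C\ge2d+1$. Fix the encoder, a nonconstant $g$, the thresholds and $r$, and let $p$ vary. There is a set of at most $m$ class priors with the following property. If the law of $Y$ is outside this set, every ordinal model of the same joint law with a nonconstant predictor satisfies $\tilde t=t+\kappa$ and $\tilde\theta=\theta+\kappa$ for some constant $\kappa$.*

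Appendix C contains the proof. Outside these priors, one domain identifies the causal classifier $\mathbb P(Y=c\mid U)$.

## 5. Further Analysis

### 5.1. Varying the Assumptions

**Effect of exceptional label noise.** Theorem 2 is a worst-case statement over the spurious noises. Exceptional label noise, Gaussian noise included, is harmless when the spurious noises supply the asymmetry.

**Proposition 1.** *Consider additive models in which every $\gamma_j$ is nonconstant and every $w_j$ is real-analytic and not exceptional. Two such models with the same law satisfy $\tilde t\simeq t$, whatever their label noises.*

**Effect of dependent spurious noise.** In [5, Eq. (1)] the spurious noise is a vector. For contaminated Gaussian label noise, its coordinates may be dependent, and no label distribution has to be excluded.

**Proposition 2.** *Let a model have a nonconstant predictor, and let $q$ be a mixture of two Gaussians with positive weights and unequal variances. Suppose a second model of the same law has $\tilde r(\tilde s\mid y)=w(\tilde s-\gamma(y))$, for a smooth $\gamma$ and any smooth positive density $w$. Then $\tilde t\simeq t$.*

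Both propositions are proved in Appendix D.

### 5.2. Sample Size

Call a model *$(B,D)$-bounded* if:

- $S=\gamma(Y)+N$ with independent $N\sim\mathcal N(0,I_m)$;
- $\|\gamma\|\le B$ and $\gamma$ is $B$-Lipschitz;
- $|t|\le1$ and $T$ has a density at most $D$.

In this subsection we also allow the nonsmooth Laplace density. A measurable hypothesis $h=(\tilde t,\tilde s,\tilde\gamma)$, with $\tilde s$ and $\tilde\gamma$ valued in $\mathbb R^m$, defines

$$f_h(y\mid x)\propto q(y-\tilde t(x))\exp\!\big(\tilde s(x)\cdot\tilde\gamma(y)-\tfrac12\|\tilde\gamma(y)\|^2\big).\tag{3}$$

A predictor $\hat t$ is *$\eta$-accurate* if $\mathbb P(|\hat t(X)-t(X)|>\eta)\le\eta$ in the source domain.

**Theorem 5.** *(a) Let $q(z)=\frac12e^{-|z|}$, let the model be $(B,D)$-bounded, and let a finite class $\mathcal H$ contain the true hypothesis. For $\eta,\delta\in(0,1)$, conditional maximum likelihood over $\mathcal H$ on $n$ i.i.d. samples is $\eta$-accurate with probability at least $1-\delta$ once*

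$$n\ge Q\,(m+1)^{10}\eta^{-6}\ln(|\mathcal H|/\delta),$$

*where $Q$ depends only on $B$ and $D$.*

*(b) Let $q$ be Student with $\nu>1$ degrees of freedom. There are $B,\eta_0,c>0$, depending only on $\nu$, such that the following holds for all large $m$. For some pair of $(B,\frac12)$-bounded models, any learner that is $\eta_0$-accurate with probability at least $2/3$ under each needs $n\ge c\,\nu^m$ samples.*

Appendix E contains the proof. The exponents in (a) are not optimized. Part (b) shows that identifiability from one domain need not give efficient learning, even with only two candidate encoders.

## 6. Conclusion

In smooth latent DAGs with an invertible encoder, additive noise orients the label against learned features. For independent spurious noises, we found exactly which label noises guarantee this. For arbitrary spurious mechanisms, regular models have only finitely many ambiguous label distributions up to tilting.

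Our results concern the causal predictor. They do not identify the full graph or analyze the optimization procedure of iDAG. They require full support and conditional independence of $U$ and $S$ given $Y$. An exact classification for dependent spurious noise remains open, as does the case of unordered classes.

## Appendix A. Splittings of the Posterior

Write $a=\log q$. We use three elementary facts.

- **(F1)** A finite-dimensional space of functions is closed under pointwise limits. It is therefore closed under differentiation and integration in a parameter.
- **(F2)** If a continuous $H(x,y)$ is almost everywhere a function of $x$ plus a function of $y$, it is such a sum everywhere. Indeed, its rectangular differences vanish.
- **(F3)** A nondegenerate $\varepsilon$ cannot be independent of both $T$ and $T+\varepsilon$. Otherwise the characteristic functions satisfy $\varphi_T=\varphi_T|\varphi_\varepsilon|^2$, so $|\varphi_\varepsilon|=1$ near zero.

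Fix a smooth positive volume on $\mathcal X$ and a reference label $y_0$. The joint density $f(x,y)$ is continuous, so the law determines it. Put $L(x)=\log f(x,\cdot)-\log f(x,y_0)$. This is a vector indexed by labels, and all calculus on it is coordinatewise. By (1),

$$L=A(t)+G(s),\tag{4}$$

where $A(t)=a(\cdot-t)-a(y_0-t)$ and $G(s)=\log r(s\mid\cdot)-\log r(s\mid y_0)$. Neither $p$ nor a Jacobian appears.

A *splitting* is a diffeomorphism $(v_1,\dots,v_n)$ of $\mathcal X$ onto a product of Euclidean spaces such that $L=\sum_iF_i(v_i)$ with smooth $F_i$. The *rank* of a smooth curve $A$ is the minimum of $\dim\operatorname{span}\{A'(t):t\in J\}$ over nonempty open intervals $J$. A splitting $(u,s)$ of the form (4), for any smooth curve $A$, is *rich* if $t$ is a nonconstant smooth function of $u$ and $A$ has rank at least $2\dim s+2$.

**Lemma 1** (cf. [9]). *Let $A(t)=a(\cdot-t)-a(y_0-t)$. If $a$ is not an exponential polynomial, $A$ has infinite rank. Otherwise $a(y-t)=\psi(t)\cdot\gamma(y)$ for smooth maps $\psi,\gamma$ into some $\mathbb R^n$, and $A$ lies in a finite-dimensional space.*

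*Proof.* Suppose the rank is finite. Then the functions $a'(\cdot-t)$, for $t$ in some interval, lie in a finite-dimensional space. By (F1), so do all $a^{(n)}(\cdot-t_0)$ with $n\ge1$, for $t_0$ in that interval. A linear dependence among them is an ODE with constant coefficients. Conversely, the solution space of such an ODE is finite-dimensional and translation invariant. Expand $a(\cdot-t)$ in a basis of it. ∎

Two splittings of the form (4) are *linked* if $t$ is a function of $\tilde u$ and $\tilde t$ is a function of $u$. They are *separated* if $t$ is a function of $\tilde s$ and $\tilde t$ is a function of $s$.

**Lemma 2.** *Let (4) be rich, with $m=\dim s$.*

*(a) In every splitting of $L$, $t$ is a function of exactly one block.*

*(b) Let $L=\tilde A(\tilde t)+\tilde G(\tilde s)$ be a splitting in which both $\tilde t$ and $t$ are smooth functions of $\tilde u$. Then $\tilde t$ is not a function of $s$ alone. If $A$ has infinite rank, $\tilde A$ lies in no finite-dimensional space.*

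*(c) Two rich splittings of $L$ are linked or separated.*

*(d) A pairwise separated family of rich splittings that contains (4) has at most $m+1$ members.*

*Proof.* (a) It suffices to treat two blocks, since we can compare each block with the union of the others. Let $P$ project tangent vectors onto the $v_1$-directions along the $v_2$-directions. The form $dL\circ P=d(F_1\circ v_1)$ is closed.

Near a point with $dt\ne0$, replace one coordinate of $u$ by $t$. This gives coordinates $(t,\xi)$, where $\xi$ includes $s$. Call a curve with $\xi$ fixed a *$t$-line*. Write

$$dt\circ P=\alpha_0\,dt+\sum_i\alpha_i\,d\xi_i,\qquad ds_j\circ P=\beta^j_0\,dt+\sum_i\beta^j_i\,d\xi_i,$$

and $G_j=\partial G/\partial s_j$. Closedness in the pair $(t,\xi_i)$ gives

$$\alpha_iA''+(\partial_t\alpha_i-\partial_i\alpha_0)A'=\sum_j(\partial_i\beta_0^j-\partial_t\beta_i^j)G_j+\sum_j\beta_0^j\,\partial_iG_j .$$

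Along a $t$-line, the right side stays in the fixed space $V=\operatorname{span}_j\{G_j,\partial_iG_j\}$, of dimension at most $2m$.

Suppose $\alpha_i\ne0$ at a point. On an interval we then have $A''+\chi A'\in V$ for a continuous scalar function $\chi$. Hence $(e^{\int\chi}A')'\in V$, and $A'(t)\in V+\mathbb RA'(t_0)$. This contradicts the rank assumption.

Thus $dt\circ P=\alpha_0\,dt$. Since $P^2=P$, we have $\alpha_0\in\{0,1\}$. So at every point of $\mathcal X$, either $\partial_{v_1}t=0$ or $\partial_{v_2}t=0$.

To make this global, suppose $\partial_{v_1}t(v_1^*,v_2)=\ell\ne0$ for some $v_2$. The set of $v_2$ with this property is closed. It is also open, because near such a point $\partial_{v_2}t=0$, and so $\partial_{v_2}\partial_{v_1}t=0$. Hence it contains every $v_2$. Likewise, if $\partial_{v_2}t(v_1,v_2^*)\neq0$ for some $v_1$, this holds for all $v_1$. If both occurred, neither derivative would vanish at $(v_1^*,v_2^*)$. So one derivative vanishes identically.

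(b) Take $(v_1,v_2)=(\tilde u,\tilde s)$, so that $\alpha_0=1$. Evaluating $dL\circ P$ on $\partial_t$ gives

$$\tilde A'(\tilde t)\,\partial_t\tilde t=A'(t)+\sum_j\beta_0^jG_j .$$

Along a $t$-line the $m$ vectors $G_j$ are fixed, and $A'$ does not stay in their span. So $\partial_t\tilde t\not\equiv0$. If $\tilde A$ lay in a finite-dimensional space, the same identity would give $A$ finite rank.

(c) If $t$ is a function of $\tilde u$, then (b) and (a) make $\tilde t$ a function of $u$. The converse follows by symmetry. If neither holds, (a) shows that the splittings are separated.

(d) Let the family be $(u^i,s^i,t_i)$ for $i\le n$, with (4) first. Starting from any point, move $u^i$ with $s^i$ fixed until $dt_i\ne0$, for $i=1,\dots,n$ in turn. Each move preserves $dt_j\ne0$ for $j<i$, because $t_j$ is a function of $s^i$.

Let $P_i$ be the projection onto the $u^i$-directions. Then $dt_j\circ P_i=\delta_{ij}\,dt_i$, so the $dt_i$ are linearly independent at the final point. Since $dt_2,\dots,dt_n$ lie in the span of $ds_1,\dots,ds_m$, we get $n-1\le m$. ∎

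**Lemma 3.** *Linked models of the same law satisfy $\tilde t\simeq t$.*

*Proof.* The pair $(T,\tilde T)$ is a function of $U$ and also of $\tilde U$. The conditional density of $Y$ given this pair is therefore both $q(\cdot-T)$ and $\tilde q(\cdot-\tilde T)$. Comparing medians shows that $T-\tilde T$ is almost surely constant. Continuity and full support finish the proof. ∎

**Proof of Theorem 1.** By Lemma 1, a regular model gives a rich splitting. By Lemma 2(a), $t$ is a function of $\tilde s$ or of $\tilde u$. In the second case, Lemmas 2(b) and 1 show that the other model is regular. By Lemma 2(c) the models are linked, so $\tilde t\simeq t$ by Lemma 3.

It follows that regular models with inequivalent predictors are separated, and Lemma 2(d) gives the bound. Appendix C shows that it is attained. ∎

## Appendix B. Proof of Theorem 2

**Lemma 4** (cf. [23]). *Let $Y$ have a positive density, and let $Z=\gamma(Y)+W$, where $W$ is independent of $Y$ and has density $w$. Let $\gamma,\tau$ be smooth, and let $q,w$ be smooth and positive. Let $I$ be a connected component of $\{\tau'\ne0\}$. If $Y$ has conditional density $q(\cdot-\tau(z))$ given $Z=z\in I$, then $q$ and $w$ are exceptional.*

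*Proof.* Put $b=\log w$. Compare the two factorizations of the joint density and take a mixed derivative, using (F2). On $I\times\mathbb R$ this gives

$$a''(y-\tau(z))\,\tau'(z)=b''(z-\gamma(y))\,\gamma'(y).\tag{5}$$

Both $a''$ and $b''$ are negative somewhere, because $q$ and $w$ are integrable.

*Step 1: $\tau'$ and $\gamma'$ never vanish.* Suppose $I$ has a finite endpoint $z_*$. Then $\tau'(z_*)=0$, so $b''(z_*-\gamma(y))\gamma'(y)=0$ for all $y$.

Fix $y$. If $\gamma'(y)\ne0$, varying $y$ shows that $b''$ vanishes near $z_*-\gamma(y)$. So, whether or not $\gamma'(y)=0$, the right side of (5) vanishes for $z\in I$ near $z_*$. Divide by $\tau'(z)$ and let $z\to z_*$. We obtain $a''(y-\tau(z_*))=0$ for all $y$, a contradiction.

Hence $I=\mathbb R$, and (5) holds on $\mathbb R^2$. It shows that $\gamma'\not\equiv0$. The same argument with the two sides exchanged shows that $\gamma'$ never vanishes.

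*Step 2: $K_a=(\log|a''|)''/a''$ is locally constant where $a''\ne0$.* Define $K_b$ likewise. Where (5) is nonzero, take logarithms of absolute values, apply $\partial_z\partial_y$, and divide by (5). The result is

$$K_a(y-\tau(z))=K_b(z-\gamma(y)).$$

Differentiating in $y$ and in $z$ gives $K_a'=-K_b'\gamma'$ and $K_b'=-K_a'\tau'$. Thus $K_a'\,(1-\tau'\gamma')=0$.

Suppose $K_a'(e_0)\ne0$. Then $\tau'(z)\gamma'(y)=1$ whenever $y-\tau(z)$ is near $e_0$. Holding $y$ fixed shows that $\tau'$ is locally constant, so $\tau'\equiv c$. Then $\tau$ is onto, and so $\gamma'\equiv1/c$. Now $Y-\tau(Z)=-cW+\text{const}$ is independent of both $Y$ and $Z$, contradicting (F3).

*Step 3: integration.* On a component of $\{a''<0\}$, the function $h=\log(-a'')$ solves $h''=-Ke^h$ with $K$ constant. At a finite endpoint, $h$ would tend to $-\infty$ while $h''$ stays bounded, which is impossible. So the component is $\mathbb R$.

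Put $\omega=e^{-h/2}$. Then $\omega''/\omega=h'^2/4+Ke^h/2$, whose derivative is zero. A positive solution of $\omega''=c\,\omega$ on $\mathbb R$ is a constant, an exponential, or a multiple of $\cosh(\lambda(z-z_0))$.

Recall that $a''=-\omega^{-2}$. In the first two cases, $a$ is an exponential polynomial. In the third, $a$ is an affine function minus a positive multiple of $\log\cosh(\lambda(z-z_0))$, and integrability makes $q$ generalized logistic. Steps 2 and 3 apply equally to $w$. ∎

**Sufficiency.** Let $q$ be non-exceptional, and suppose $\tilde t\not\simeq t$. By Theorem 1, $t$ is a function of $\tilde s$. The additive model gives a splitting with blocks $\tilde u,\tilde s_1,\dots,\tilde s_{\tilde m}$. So Lemma 2(a) yields $t=\tau(\tilde s_j)$ for some $j$. Put $Z=\tilde S_j$, and let $I$ be a component of $\{\tau'\ne0\}$.

The set $\{\tilde s_j\in I\}$ is a connected component of $\{dt\ne0\}$. In the coordinates $(u,s)$, the latter set is $\{\nabla g\ne0\}\times\mathbb R^m$. Hence the event $\{Z\in I\}$ is determined by $U$, and on this event $Z=(\tau|_I)^{-1}(g(U))$.

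So $Y$ has conditional density $q(\cdot-\tau(z))$ given $Z=z\in I$. Lemma 4 makes $q$ exceptional, a contradiction.

**Necessity for exponential polynomials.** Write $a(y-t)=\psi(t)\cdot\gamma(y)$ as in Lemma 1. Let $U=T$ have the standard normal density $p$. Let $S=\gamma(Y)+N$ with $N$ standard Gaussian, and let $X=(T,S)$. In the coordinates $t$ and $v=s+\psi(t)$, the joint density is proportional to

$$p(t)\,e^{-\|v-\psi(t)\|^2/2}\cdot e^{\,v\cdot\gamma(y)-\|\gamma(y)\|^2/2}.\tag{6}$$

Thus $T$ is independent of $Y$ given $V$. Its conditional distribution function $F_v(t)$ has positive $t$-derivative. It is jointly smooth, because all derivatives of the Gaussian kernel are bounded. The reflection

$$R(t,v)=\big(F_v^{-1}(1-F_v(t)),\,v\big)\tag{7}$$

is therefore a smooth involution that preserves the law of $(X,Y)$. Composing the encoder with $R$ gives a second additive model with noise $q$. Its predictor $t\circ R$ is strictly decreasing in $t$ for fixed $v$, so $t\circ R\not\simeq t$.

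**Necessity for generalized logistic laws.** An affine change of $Y$ reduces to $q(z)\propto e^{\alpha z}(1+e^z)^{-\alpha-\beta}$. Choose $0<\kappa<\beta$. Put $\tau(z)=\log(1+e^z)$ and $w(z)\propto e^{\kappa z}(1+e^z)^{-\alpha-\beta}$. Then

$$\frac{e^{\kappa z+\alpha y}}{(1+e^z+e^y)^{\alpha+\beta}}\ \propto\ e^{\kappa z-\beta\tau(z)}\,q(y-\tau(z))\ \propto\ e^{\alpha y-(\alpha+\beta-\kappa)\tau(y)}\,w(z-\tau(y)).$$

This function is integrable. Once normalized, it describes a pair with additive noise in both directions, as in case V of [23].

Draw $Y$ from its marginal, and draw $Z_1,Z_2$ independently from the conditional law of $Z$ given $Y$. For $X=(Z_1,Z_2)$, both $(u,s)=(z_1,z_2)$ and $(u,s)=(z_2,z_1)$ give additive models with noise $q$. Their predictors $\tau(z_1)$ and $\tau(z_2)$ are inequivalent. ∎

## Appendix C. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** The map $L$ does not depend on $p$. Each ambiguous $p$ therefore supplies a rich splitting of this same $L$, separated from the true one. We show that if two such splittings are linked, their label densities are tilt-equivalent. Lemma 2(c,d) then gives the bound $m$.

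Let the two alternative models have predictors $t_i$, noises $q_i=e^{a_i}$ and label densities $\pi_i$, for $i=1,2$. Both predictors are functions of $s$. The conditional law $Q_y$ of $(T_1,T_2)$ given $Y=y$ is thus determined by $r$, and is the same under both laws.

By linkage, $(T_1,T_2)$ is also a function of the causal block of either alternative model. Writing $\mu_i$ for its marginal under the $i$-th law, we get

$$Q_y(dz)\,\pi_i(y)\,dy=\mu_i(dz)\,q_i(y-z_i)\,dy,\qquad i=1,2.$$

Hence $\mu_1$ and $\mu_2$ are equivalent measures, and almost everywhere

$$H(x,y):=a_1(y-t_1(x))-a_2(y-t_2(x))=\log\frac{\pi_1(y)}{\pi_2(y)}+c(x).\tag{8}$$

By (F2), $\partial_yH$ does not depend on $x$. Choose a smooth curve in $\mathcal X$ parametrized by $t_1$, and write $t_2=t_1+\Delta(t_1)$ on it. Differentiating $\partial_yH$ along the curve gives

$$a_1''(z)=(1+\Delta')\,a_2''(z-\Delta)\quad\text{for all }z.$$

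Since $a_1''\not\equiv0$, the factor $1+\Delta'$ is nonzero. If $\Delta$ were nonconstant, an interval of translates of $a_2''$ would lie in a one-dimensional space. Then $a_2'''$ would be a multiple of $a_2''$, contrary to regularity.

So $\Delta$ is constant, and $\partial_y^2H=0$. By (8), $\log(\pi_1/\pi_2)$ is affine.

*Sharpness.* Take $k=1$ and $g(u)=u$. Choose mixtures $p_1,\dots,p_m$ of $\mathcal N(0,1)$ and $\mathcal N(1,1)$ whose label densities $\pi_j$ are pairwise not tilt-equivalent. This is possible because a tilt class meets the segment at most twice. Each $\pi_j$ is smooth and positive. Set

$$r(s\mid y)=\prod_j\frac{p_j(s_j)\,q(y-s_j)}{\pi_j(y)}.$$

For $p=p_j$, the density (1) is symmetric in $u$ and $s_j$, so $p_j$ is ambiguous. If instead $p=p_1=\dots=p_m$, all $m+1$ coordinates are predictors of regular models. This attains the bound of Theorem 1. ∎

**Proof of Theorem 4.** Put $F_c=(1+e^{t-\theta_c})^{-1}$, so that $F_0=0$ and $F_C=1$. Then

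$$\partial_t\log(F_c-F_{c-1})=F_c+F_{c-1}-1.\tag{9}$$

With reference label $1$, the coordinates of $A'$ are $F_c+F_{c-1}-F_1$ for $2\le c\le C$. The functions $F_1,\dots,F_{C-1}$ are rational in $e^t$ with distinct poles. So $F_1,\dots,F_C$ are linearly independent on every interval, and $A$ has rank $C-1\ge2d$.

A nonconstant predictor forces $m\le d-1$, so every such ordinal model is rich. If two linked models have the same law, the argument of Lemma 3 gives $\theta_c-t=\tilde\theta_c-\tilde t$ for $0<c<C$. Any other alternative is thus separated from the true model. As in Theorem 3, it remains to show that two linked alternatives have the same class prior.

Equation (8) holds by the same argument, with $H$ now the log-ratio of the two causal classifiers. On a curve parametrized by $t_1$, put $\omega_c=F_c^{(1)}dt_1-F_c^{(2)}dt_2$. By (8) and (9), $\omega_c+\omega_{c-1}$ does not depend on $c$. Hence $\omega_{c+2}=\omega_c$ for $0\le c\le C-2$.

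Put $x_i=e^{t_i}$ and $b_c^i=\exp\theta_c^{(i)}$, so that $b_0^i=0$. We have $F^{(i)}_c\,dt_i=d\log\big(x_i/(x_i+b^i_c)\big)$ for $c<C$, and $F_C^{(i)}dt_i=d\log x_i$. Integration gives

$$\frac{x_1+b^1_c}{x_1+b^1_{c+2}}=K_c\,\frac{x_2+b^2_c}{x_2+b^2_{c+2}},\qquad K_c>0,$$

where both denominators are replaced by $1$ if $c+2=C$.

The case $c=0$ shows that $x_2=M(x_1)$ for a Möbius map $M$. Comparing zeros and poles gives $M(0)=0$, $M(\infty)=\infty$ and $M(-b_c^1)=-b_c^2$ for $0<c<C$. So $M(x)=e^\kappa x$ and $\theta^{(2)}=\theta^{(1)}+\kappa$. Then $H=0$ on the curve, and (8) gives $\pi_1=\pi_2$. ∎

## Appendix D. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Let $b_j=\log w_j$, and consider the curve $z\mapsto b_j(z-\gamma_j(\cdot))-b_j(z-\gamma_j(y_0))$. If its rank were finite, the proof of Lemma 1 would give an ODE with constant coefficients for $b_j$ on an interval $z_0-\gamma_j(\mathbb R)$. Analyticity would extend it to $\mathbb R$, and $w_j$ would be exceptional. So the rank is infinite, and $s_j$ against all other coordinates is a rich splitting.

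By Lemma 2(a), $s_j$ is a function of $\tilde u$ or of $\tilde s$. In the first case, Lemmas 2(b), 1 and 2(c) show that $\tilde t=\tau(s_j)$ with $\tau$ nonconstant. Since $S_j$ is a function of $\tilde U$, the density of $Y$ given $S_j$ is $\tilde q(\cdot-\tau(S_j))$. Lemma 4 then makes $w_j$ exceptional, which is excluded.

Thus $s$ is a smooth function of $\tilde s$, and by symmetry the converse holds. The two blocks are related by a diffeomorphism, so $r(s\mid y)/\tilde r(\tilde s\mid y)$ does not depend on $y$. By (4), neither does $q(y-t)/\tilde q(y-\tilde t)$. These two densities are therefore equal, and comparing medians gives $\tilde t\simeq t$. ∎

**Proof of Proposition 2.** We first record a property of $a'$. Let $E$ be the ratio of the two mixture components, so that $\log E$ is a quadratic with leading coefficient $c\ne0$. Then $a'=(\ell_1+\ell_2E)/(1+E)$ for distinct affine functions $\ell_1,\ell_2$. Hence $a'(\cdot-t)$ and $E(\cdot-t)$ generate the same field over $\mathbb R(y)$.

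Moreover, $E(y-t)\propto E(y)e^{-2cty}$. Let $t_1,\dots,t_n$ be linearly independent over $\mathbb Q$. Distinct monomials in the $E(\cdot-t_i)$ are then exponentials of polynomials with nonconstant differences. By their growth at infinity, they are linearly independent over $\mathbb R(y)$. So the functions $a'(\cdot-t_i)$ are algebraically independent, and by analyticity this holds on every interval.

Now suppose $\tilde t\not\simeq t$. By Theorem 1, $t=\tau(\tilde s)$. Equality of the densities reads

$$a(y-t)+\log r(s\mid y)+\chi(x)=\tilde a(y-\tilde t)+\log w(\tilde s-\gamma(y))$$

with $\chi$ smooth. The operator $\partial_y+\gamma'(y)\cdot\partial_{\tilde s}$ annihilates the last term. With $D=1-\gamma'(y)\cdot\partial_{\tilde s}t$, it gives

$$a'(y-t)\,D=\tilde a'(y-\tilde t)-\partial_y\log r-\sum_l\gamma_l'(y)\Big(\partial_{\tilde s_l}\chi+\sum_j\partial_{\tilde s_l}s_j\,\partial_{s_j}\log r\Big).$$

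Along a $t$-line, $\tilde a'(\cdot-\tilde t)$ stays in a finite-dimensional space. Indeed, if the second model is regular, the models are separated and $\tilde t$ is a function of $s$. Otherwise $\tilde t$ is constant or $\tilde a$ is an exponential polynomial. Thus, along the line, $D$ and the right side are linear combinations of $n_0$ fixed functions of $y$, for some finite $n_0$.

Suppose $D(x,y)\ne0$ at some point with $dt\ne0$. Then, for $t$ in an interval, each $a'(\cdot-t)$ is a rational expression in those $n_0$ functions on a common interval of $y$. Any $n_0+1$ such expressions are algebraically dependent. This contradicts the property above.

So $D=0$ wherever $dt\neq0$. Since $D=1$ where $dt=0$, connectedness gives $D\equiv0$. Therefore $\tau(z+\gamma(y))-y$ does not depend on $y$. It follows that $\varepsilon$ is a function of $\tilde S-\gamma(Y)$, and so is independent of $Y$. This contradicts (F3). ∎

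## Appendix E. Proof of Theorem 5

**Part (a).** Constants depend only on $B$ and $D$. The true posterior $f(y\mid x)$ has the form (3). Its normalizer $Z(X)$ satisfies $\mathbb EZ(X)\le e^{B^2}$. The fundamental theorem of calculus and Cauchy–Schwarz give

$$\mathbb E\sup_{|y|\le2}e^{-N\cdot\gamma(y)}\le e^{B^2/2}+4Be^{B^2}.$$

By Markov's inequality, $\inf_{|y|\le2}f(y\mid X)\ge\lambda:=c_1\eta^2$ with probability at least $1-\eta/2$.

Let $h$ be a hypothesis that is not $\eta$-accurate. Let $\mathcal G$ be the set of $x$ where this lower bound holds and $|\tilde t-t|>\eta$. Then $\mathbb P(\mathcal G)\ge\eta/2$, so $T$ has density at most $2D/\eta$ given $\mathcal G$.

Put $n_0=2m+2$ and $\zeta=\eta/(48Dn_0^2)$. Since $D\ge1/2$, we have $3\zeta\le\eta$. Draw $x_1,\dots,x_{n_0}$ independently from the law of $X$ given $\mathcal G$. Draw each $y_j$ uniformly within distance $\zeta$ of $t(x_j)$. By a union bound, with probability at least $1/2$, every $t(x_j)$ is more than $3\zeta$ from $t(x_i)$ and $\tilde t(x_i)$ for all $i\ne j$.

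Let $\Lambda=\log(f_h/f)$, and form the matrix

$$M_{ij}=\Lambda(x_i,y_j+2\zeta)-2\Lambda(x_i,y_j)+\Lambda(x_i,y_j-2\zeta).$$

On the event above, the terms $|y-t|-|y-\tilde t|$ contribute a diagonal matrix with entries $4\zeta-2|y_j-t(x_j)|\ge2\zeta$. The remaining terms contribute a matrix of rank at most $2m+1<n_0$. Apply $M$ to a null vector of the latter, and read the row of its largest coordinate. This shows that $\max|M_{ij}|\ge2\zeta/n_0$.

Hence $|\Lambda|\ge\vartheta:=\zeta/(2n_0)$ at one of the $3n_0^2$ evaluation points. Given the $x_i$, each label argument lies in $[-2,2]$ and has density at most $1/(2\zeta)$. Another union bound yields

$$\mathbb E\big[\operatorname{Leb}\{|y|\le2:|\Lambda(X,y)|\ge\vartheta\}\ \big|\ \mathcal G\big]\ge\frac{\zeta}{3n_0^2}.$$

On this set, $(\sqrt f-\sqrt{f_h})^2\ge\lambda\vartheta^2/16$. Therefore

$$1-\mathbb E\!\int\!\sqrt{ff_h}\,dy\ \ge\ \frac12\cdot\frac\eta2\cdot\frac{\zeta}{3n_0^2}\cdot\frac{\lambda\vartheta^2}{16}\ =\ \frac{c_2\,\eta^6}{n_0^{10}}.$$

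Apply Markov's inequality to the square root of the likelihood ratio. The likelihood of $h$ reaches that of the truth with probability at most $\exp(-nc_2\eta^6/n_0^{10})$. A union bound over $\mathcal H$ proves (a).

**Part (b).** We use the two-point method [21]. Constants depend only on $\nu$. Put $\rho=\nu^{1/4}>1$. For $|t|\le1$,

$$a(y-t)=a(y)+\sum_{j\ge1}c_j(y)\,t^j,\qquad c_j(y)=\frac{\nu+1}{j}\operatorname{Re}\,(y+i\sqrt\nu)^{-j},$$

and $|c_j|,|c_j'|\le(\nu+1)\rho^{-2j}$. For $j\le m$, set $\gamma_j=\rho^jc_j$ and $\psi_j(t)=(t/\rho)^j$. Then $\|\gamma\|$, $\|\gamma'\|$ and $\|\psi\|$ are bounded uniformly in $m$, and

$$|a(y-t)-a(y)-\psi(t)\cdot\gamma(y)|\le\delta_m=O(\nu^{-m/2}).$$

Let $T$ be uniform on $(-1,1)$, obtained from a standard normal $U$ by a diffeomorphism $g$. Let $S=\gamma(Y)+N$, and call the resulting law $P$. Let $P^0$ be the finite measure obtained by replacing $q(y-t)$ with $q(y)e^{\psi(t)\cdot\gamma(y)}$.

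The measure $P^0$ factors as in (6), so the corresponding reflection (7) on $(-1,1)\times\mathbb R^m$ preserves it. Let $P'$ be the image of $P$ under this reflection. It is the law of a $(B,\frac12)$-bounded model with predictor $t'=t\circ R$. Both $P$ and $P'$ are within a factor $e^{\delta_m}$ of $P^0$. Hence

$$\mathrm{KL}(P'\|P)\le(e^{2\delta_m}-1)^2=O(\nu^{-m}).$$

It remains to separate the predictors. Since $V=\gamma(Y)+\psi(T)+N$, we have

$$\sup_t|V\cdot\psi(t)|\le O(1)+\sum_j\rho^{-j}|N_j|.$$

The density $F_v'(t)$ is proportional to $e^{v\cdot\psi(t)-\|\psi(t)\|^2/2}$. So, with $P$-probability at least $0.95$, $F_V'$ is bounded by a constant $K$. For such $v$, the inequality $|t-t'|\le2\eta_0$ forces $|2F_v(t)-1|\le2K\eta_0$. This has conditional probability at most $2K\eta_0e^{2\delta_m}$.

For small $\eta_0\le0.1$ and large $m$, we thus have $P(|t-t'|>2\eta_0)\ge0.9$ and $P\le2P'$. No function can then be $\eta_0$-accurate under both laws, since that would make this probability at most $3\eta_0$. A successful learner therefore forces the two $n$-sample laws to have total variation distance at least $1/3$. Pinsker's inequality gives $n\ge c\,\nu^m$. ∎
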